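# A Short Proof of Asymptotic Near-Optimality for Stable Sparse RRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable Sparse RRT (SST), due to Li, Littlefield and Bekris, plans for dynamical systems by random forward propagation and pruning. Their main theorem says that, almost surely, its limiting cost is at most $(1+K_c\delta/C_\Delta)$ times that of a $\delta$-robust trajectory. This paper gives a short, self-contained proof, with the hypotheses read as in the original argument. The dynamics and cost are Lipschitz, robustness holds on each segment with controls that the sampler can approximate, and the target is the $\delta$-ball around the final state. The proof uses a finite subcover, the triangle inequality and one nondecreasing counter. The same estimate shows that SST\* converges almost surely to the optimal cost, provided that constant controls can be sampled and the optimum is approached by solutions with positive clearance from the obstacles and the goal boundary. This second result needs no controllability assumption.

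## 1 Introduction

**Planning without a Steering Function:** For many robots the dynamics can be simulated forward, but two given states cannot easily be joined. Li, Littlefield and Bekris (2016), cited below as LLB, introduced SST for this setting. It extends cheap nodes with random controls and keeps one active node per neighborhood. Their main result is that SST is asymptotically near-optimal (LLB Theorem 30). They go on to argue that SST\*, which shrinks the neighborhoods, is asymptotically optimal (LLB Theorem 39).

**The Difficulty:** The natural proof follows a reference trajectory through a sequence of balls. However, a useful node may be rejected on arrival, pruned later, or passed over during selection. The node that takes its place is not known in advance, so propagation must succeed with a probability that is uniform over all possible replacements.

**Summary of Contribution:** The proof given here rests on three observations.

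a) Successful propagation is an open condition, and a closed ball is compact. This gives the uniform probability without a volume computation.

b) Progress can be measured on all states ever *proposed*, whether or not the tree kept them. Such progress is never lost. Pruning and selection together only replace a proposed state by a nearby one that costs no more.

c) The balls need not shrink with the radii of the algorithm. One sequence of balls serves all late stages of SST\*.

Under the hypotheses of Section 3, these give LLB's bound for SST (Theorem 10). They also give optimality of SST\* when constant controls can be sampled and solutions with clearance approach the optimum (Theorem 11). No lemma of LLB is assumed. Table 1 compares the arguments.

| Step | LLB | Moncton and Frew (2026) | This paper |
|---|---|---|---|
| Propagation | Euler estimate and volume computation | Cited from LLB | Continuity and a finite subcover |
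| Selection | Worst-case intersection of balls | Cited from LLB | Triangle inequality |
| Pruning | Lemma for accepted nodes | Four cases and a comparison trajectory | One case |
| Progress and cost | Recursion of products, then a cost induction | Induction, no rate | One counter, exponential rate |
| SST\* | Two scaling lemmas and a new product estimate | Not treated | Same estimate as for SST |

*Table 1: The steps of the three proofs.*

**Paper Overview:** Section 2 reviews earlier work. Sections 3 and 4 state the hypotheses and the algorithms. Section 5 contains the entire proof, and Section 6 concludes. The appendices concern only the reading of LLB's hypotheses.

## 2 Background

**Sequences of Balls:** LaValle and Kuffner (2001) analyze RRT by counting advances along an attraction sequence. Kleinbort et al. (2019, 2020) use such a count for RRT with forward propagation and for AO-RRT, neither of which uses witness pruning. The relays of Definition 6 are a variant of these sequences and of LLB's covering balls. Choosing them backward from the goal is the preimage backchaining of Lozano-Pérez et al. (1984). The exponential potential in Proposition 9 is standard in drift analysis (Hajek 1982).

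**Continuity Arguments:** Paden and Frazzoli (2016) use continuous dependence on the control signal to analyze a deterministic pruned search. Lemma 5 is a standard fact of the same kind.

**Closely Related Contributions:** Moncton and Frew (2026) show that cheap nodes can prevent SST from keeping any solution $\delta$-similar to the optimal one. They repair LLB's induction by tracking cheap nodes and by separating the generation of a segment from its retention. Observation (b) shares this idea. Their proof takes the selection and propagation probabilities from LLB, and Perrault et al. (2026) also rely on LLB's propagation theorem.

Lemma 8 below reworks LLB Lemmas 27 and 28. Its first part is stated for all generated nodes by Vielmetti et al. (2026, Theorem 2), for a discrete-time variant of SST with uniform selection.

What this paper adds is the compactness argument, a single counter for position and cost, and the treatment of SST\* with a fixed sequence of balls.

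## 3 Problem Setup

The system is
$$\dot x=f(x,u),\qquad x\in\mathbb X\subset\mathbb R^d,\quad u\in\mathbb U\subset\mathbb R^l, \tag{1}$$
where $\mathbb X$ has Lebesgue measure $0<\mu(\mathbb X)<\infty$. The free space is $\mathbb X_f\subset\mathbb X$, the goal is $\mathbb X_G\subset\mathbb X_f$, and the initial state is $x_0\in\mathbb X_f\setminus\mathbb X_G$. The closed Euclidean ball of radius $r$ about $x$ is $\mathcal B_r(x)$.

A *solution* is a trajectory in $\mathbb X_f$ from $x_0$ to $\mathbb X_G$. The *clearance* of a trajectory is its distance from $\mathbb R^d\setminus\mathbb X_f$. A trajectory $\pi'$ is *$\varepsilon$-similar* to $\pi$ if $\|\pi'(\sigma(t))-\pi(t)\|\le\varepsilon$ for all $t$, for some continuous nondecreasing map $\sigma$ from the time interval of $\pi$ onto that of $\pi'$.

**Assumption 1.** The dynamics satisfy $\|f(x,u)-f(x',u')\|\le K(\|x-x'\|+\|u-u'\|)$. The cost of collision-free trajectories is positive, is additive under concatenation, and satisfies
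$$|\mathrm{cost}(\pi')-\mathrm{cost}(\pi)|\le K_c\,\varepsilon\quad\text{whenever $\pi'$ is $\varepsilon$-similar to $\pi$.} \tag{2}$$

By Lipschitz extension, and after enlarging $K$, the map $f$ may be taken to be defined on $\mathbb R^d\times\mathbb U$.

**Definition 2 (Moves).** A *move* is a pair $\omega=(t,u)\in(0,\infty)\times L^1([0,1];\mathbb U)$, meaning that the control $u$ is stretched over the duration $t$. Its trajectory from $x$, with time rescaled to $[0,1]$, is the unique solution of
$$\pi_{x,\omega}(\tau)=x+t\int_0^\tau f(\pi_{x,\omega},u).$$

**Definition 3 (Available Moves).** Let $\nu$ be the distribution from which the planner draws its moves. A move is *available* if each of its neighborhoods has positive $\nu$-measure.

For example, let the duration be uniform on $(0,T_{prop}]$. Let the control be constant on $m$ equal pieces, with independent values from a distribution of full support on $\mathbb U$. Then every move of that form is available, including the constant ones. If $m$ is also random and can take every value, then every move of duration at most $T_{prop}$ is available, because step functions are dense in $L^1$.

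**Definition 4 ($\delta$-Robust Trajectories).** Let $\pi^*$ be a trajectory from $x_0$ of cost $C^*$, cut at states $x_0,x_1,\dots,x_M$ into $M$ segments of cost $C_\Delta=C^*/M$. It is *$\delta$-robust* if:

- its clearance exceeds $\delta$;
- for each $i\ge1$ and each $x\in\mathcal B_\delta(x_{i-1})$, some available move leads from $x$ to $x_i$ along a trajectory $\delta$-similar to segment $i$.

These connecting trajectories are called *links*.

**Regarding the Hypotheses:** In three places, the statements above follow what LLB's proof uses.

1. *Links.* LLB's dynamic clearance joins any point near the start of a trajectory to any point near its end. The proof of their Theorem 17 applies this to each segment. It takes the link to last at most $T_{prop}$ and to have a control of the sampled form. Definition 4 records this, but asks only for links to the centers $x_i$.
2. *Target.* LLB (Appendix H) count arrival in $\mathcal B_\delta(x_M)$ as a solution, as do Moncton and Frew. Theorem 10 is stated for that ball.
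3. *Cost.* LLB state the Lipschitz condition for trajectories with a common start, but apply it in the form (2) in their Appendix H.

Appendix A shows that neither of the first two conventions can simply be dropped. Appendix B shows that under the common-start condition, with LLB's two-sided dynamic clearance, the bound holds with $2K_c$ in place of $K_c$. Chow's condition and LLB's bound on $\ddot x$ are not used.

## 4 Algorithms

### 4.1 SST

SST has a selection radius $\delta_{BN}>0$ and a pruning radius $\delta_s>0$. It stores a tree and a set of *witnesses*, which are states that are never moved or deleted. Each witness has one tree node as its *representative*, and the representatives are the *active* nodes. Initially $x_0$ is the only witness, represented by the root, which has cost $0$. An iteration has three steps.

- **Selection.** Sample a state uniformly from $\mathbb X$. Select the cheapest active node within $\delta_{BN}$ of it, or the nearest active node if there is none.
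- **Propagation (MonteCarlo-Prop).** Apply an independent move with distribution $\nu$ to the selected node. A collision ends the iteration. Otherwise the endpoint $y$ receives the cost of the selected node plus that of the new trajectory.
- **Pruning.** If no witness is within $\delta_s$ of $y$, then $y$ becomes a witness and represents itself. Otherwise $y$ is assigned to the nearest witness. It replaces the representative if it is cheaper, and is discarded if not. Inactive leaves are deleted recursively.

A *candidate* is the root or any such endpoint $y$, **including a discarded one**. For a set $A$, let $Y_n(A)$ be the least cost of an active node in $A$ after $n$ iterations, or $\infty$ if there is none. Every active node retains its path from the root.

### 4.2 SST\*

Fix $\xi\in(0,1)$ and $N_0\ge1$. In sprint $j\ge1$, SST\* runs SST with radii $\xi^j\delta_{BN,0}$ and $\xi^j\delta_{s,0}$ for
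$$N_j=\big\lceil(1+\log j)\,\xi^{-(d+l+1)j}N_0\big\rceil$$
iterations. Let $Y^{(j)}(A)$ be the least cost of an active node in $A$ at the end of that sprint.

A sprint may start afresh or reuse the tree. In the latter case, it must start with the root active and every representative within the current pruning radius of its witness.

## 5 Analysis

### 5.1 Properties of MonteCarlo-Prop

**Lemma 5.** *The curve $\pi_{x,\omega}$ depends continuously on $(x,\omega)$ in the supremum norm. Hence the pairs $(x,\omega)$ giving positive clearance form an open set, on which the endpoint and the cost are continuous.*

**Proof:** Let $\pi$ and $\pi'$ correspond to $(x,t,u)$ and $(x',t',u')$, and put $L=\int_0^1\|f(\pi,u)\|$. Subtracting the integral equations gives
$$\|\pi'(\tau)-\pi(\tau)\|\le a+Kt'\int_0^\tau\|\pi'-\pi\|,\qquad a=\|x'-x\|+L|t'-t|+Kt'\|u'-u\|_1 .$$
By Grönwall's inequality, $\|\pi'-\pi\|_\infty\le ae^{Kt'}$, which tends to $0$ as $(x',t',u')\to(x,t,u)$. Curves at uniform distance at most $\varepsilon$ are $\varepsilon$-similar, so (2) gives continuity of the cost. ∎

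**Definition 6 (Relays).** Consider balls $B_i=\mathcal B_{r_i}(x_i)$ for $0\le i\le M$, with $x_0$ the initial state, a *margin* $0<r<\min_i r_i$, and *budgets* $c_1,\dots,c_M$.

A state $y$ is *deep in $B_i$* if $\|y-x_i\|<r_i-r$. A trajectory is *$i$-good* if it has positive clearance, ends deep in $B_i$, and costs less than $c_i$.

These data form a *relay* if, for each $i\ge1$ and each $x\in B_{i-1}$, some available move gives an $i$-good trajectory from $x$. In particular, $B_{i-1}\subset\mathbb X_f$.

**Lemma 7.** *For every relay there is $\rho>0$ such that, for all $i\ge1$ and all $x\in B_{i-1}$, a random move gives an $i$-good trajectory from $x$ with probability at least $\rho$.*

**Proof:** Given $i$ and $x\in B_{i-1}$, take an available $\omega$ with $\pi_{x,\omega}$ $i$-good. By Lemma 5 there are open sets $V\ni x$ and $W\ni\omega$ such that every pair in $V\times W$ gives an $i$-good trajectory. Since $\omega$ is available, $\nu(W)>0$. Each compact ball $B_{i-1}$ is covered by finitely many of its sets $V$. Let $\rho$ be the least of the finitely many corresponding numbers $\nu(W)$. ∎

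The constant $\rho$ does not depend on $\delta_{BN}$ or $\delta_s$.

### 5.2 SST Analysis

**Lemma 8.** *Once a candidate $y$ has been processed, there is always an active node $v$ with $\|v-y\|\le2\delta_s$ and $\mathrm{cost}(v)\le\mathrm{cost}(y)$. If the next sampled state is within $\varepsilon\le\delta_{BN}$ of $v$, then the selected node $x$ satisfies*
$$\|x-y\|\le\delta_{BN}+\varepsilon+2\delta_s,\qquad \mathrm{cost}(x)\le\mathrm{cost}(y).$$

**Proof:** Let $v$ be the current representative of the witness of $y$. Both $v$ and $y$ are within $\delta_s$ of that witness. Its representative cost at most $\mathrm{cost}(y)$ just after $y$ was processed, and is only ever replaced by a cheaper one.

If the sample is within $\varepsilon$ of $v$, then $v$ is among the nodes compared during selection. So $x$ costs no more than $v$ and lies within $\delta_{BN}$ of the sample. The triangle inequality gives the distance bound. ∎

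**Proposition 9.** *Take a relay with margin $r>\delta_{BN}+2\delta_s$, and set*
$$\varepsilon=\min\{\delta_{BN},\ r-\delta_{BN}-2\delta_s\},\qquad \gamma=\mu(\mathcal B_\varepsilon(0))/\mu(\mathbb X).$$
*For each $n$, with probability at least $1-2^Me^{-\gamma\rho n/2}$,*
$$Y_m(B_M)\le c_1+\dots+c_M\quad\text{for all } m\ge n.$$

**Proof:** Let $k_n$ be the largest $i$ such that some candidate produced by the end of iteration $n$ is deep in $B_i$ and costs at most $c_1+\dots+c_i$. The root qualifies for $i=0$. Candidates only accumulate, so $k_n$ is nondecreasing.

Condition on the first $n$ iterations, and suppose that $k_n=i<M$. Take a qualifying candidate $y$ and its node $v$ from Lemma 8. Since $y$ is deep in $B_i$,
$$\mathcal B_\varepsilon(v)\subset\mathcal B_r(y)\subset B_i\subset\mathbb X .$$
The next sample therefore falls in $\mathcal B_\varepsilon(v)$ with probability $\gamma$. In that case, by Lemma 8, the selected node lies in $\mathcal B_r(y)\subset B_i$ and costs at most $c_1+\dots+c_i$. By Lemma 7, the independent move then gives an $(i+1)$-good trajectory with probability at least $\rho$. Its endpoint is a candidate that qualifies for $i+1$. Thus $k_{n+1}>k_n$ with conditional probability at least $\gamma\rho$.

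Put $Z_n=2^{M-k_n}$ if $k_n<M$, and $Z_n=0$ otherwise. This quantity never increases, and every increase of $k_n$ at least halves it. Hence
$$\mathbb P(k_n<M)\le\mathbb E Z_n\le2^M(1-\gamma\rho/2)^n\le 2^Me^{-\gamma\rho n/2}.$$
If $k_n=M$, then Lemma 8 and $2\delta_s<r$ give an active node in $B_M$ of cost at most $c_1+\dots+c_M$ from iteration $n$ onward. ∎

**Theorem 10 (Near-Optimality of SST).** *Under Assumption 1, let $\pi^*$ be $\delta$-robust in the sense of Definition 4, and let $\delta_{BN}+2\delta_s<\delta$. Then*
$$\mathbb P\Big(\limsup_{n\to\infty}Y_n\big(\mathcal B_\delta(x_M)\big)\le\Big(1+\frac{K_c\,\delta}{C_\Delta}\Big)C^*\Big)=1 .$$
*Moreover, the probability that $\mathcal B_\delta(x_M)$ contains no active node decays exponentially in $n$. Both conclusions hold for $\mathbb X_G$ if it contains this ball.*

**Proof:** Fix $\eta>0$ and $r$ with $\delta_{BN}+2\delta_s<r<\delta$. Take $B_i=\mathcal B_\delta(x_i)$ and $c_i=C_\Delta+K_c\delta+\eta$. A link for segment $i$ has positive clearance, ends at the center of $B_i$, and costs at most $C_\Delta+K_c\delta$ by (2). So these data form a relay.

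Proposition 9 gives the exponential decay. Letting $n\to\infty$ in it shows that, almost surely,
$$\limsup_n Y_n(B_M)\le M(C_\Delta+K_c\delta+\eta).$$
Let $\eta\to0$ along a sequence and use $M=C^*/C_\Delta$. ∎

For optimal $\pi^*$ this is LLB Theorem 30, whose statement prints $K_x$ where its proof has $K_c$. The second assertion contains their completeness result, LLB Theorem 29.

### 5.3 SST\* Analysis

Let $c^*$ be the infimum of the cost over all solutions. Let $c^\circ$ be the infimum over solutions that have positive clearance and end in the interior of $\mathbb X_G$.

**Theorem 11 (Optimality of SST\*).** *Under Assumption 1, suppose that every move with constant control and duration at most $T_{prop}$ is available. Then $\limsup_j Y^{(j)}(\mathbb X_G)\le c^\circ$ almost surely. In particular, if $c^\circ=c^*$, then $Y^{(j)}(\mathbb X_G)\to c^*$ almost surely.*

**Proof:** Assume $c^\circ<\infty$ and fix $C>c^\circ$. Take a solution of cost less than $C$ that has positive clearance and ends in the interior of $\mathbb X_G$. By Lemma 5 and the density of step functions, its control may be taken piecewise constant. Cut it at states $x_0,\dots,x_M$ into constant moves of duration at most $T_{prop}$. Choose budgets $c_i$ that exceed the costs of these pieces and sum to $C$.

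Choose $r_M>0$ with $\mathcal B_{r_M}(x_M)\subset\mathbb X_G$, and work backward. Given $r_i$, Lemma 5 provides $r_{i-1}>0$ such that move $i$, started anywhere in $\mathcal B_{r_{i-1}}(x_{i-1})$, has positive clearance, costs less than $c_i$, and ends at distance less than $r_i/2$ from $x_i$. This is a relay with margin $r=\frac12\min_i r_i$. Neither the relay nor its constant $\rho$ depends on $j$.

For all large $j$, Proposition 9 applies to sprint $j$ with $\varepsilon=\xi^j\delta_{BN,0}$. Then $\gamma=\kappa\xi^{dj}$ for a constant $\kappa>0$, and
$$\mathbb P\big(Y^{(j)}(\mathbb X_G)>C\big)\le2^M\exp\!\big(-\tfrac12\kappa\rho N_0\,\xi^{-(l+1)j}\big).$$
These probabilities are summable, so the Borel–Cantelli lemma gives $\limsup_jY^{(j)}(\mathbb X_G)\le C$ almost surely. Let $C$ decrease to $c^\circ$ along a sequence. The last assertion follows because $Y^{(j)}(\mathbb X_G)\ge c^*$. ∎

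The equality $c^\circ=c^*$ holds when $\mathbb X_f$ and $\mathbb X_G$ are open. It also holds in LLB's setting, where an optimal solution has positive obstacle and dynamic clearance, provided that $\mathbb X_G$ lies in the closure of its interior. For each small $\varepsilon$, dynamic clearance then gives an $\varepsilon$-similar solution ending in that interior, of cost at most $c^*+K_c\varepsilon$.

## 6 Discussion and Conclusion

Both guarantees follow from Proposition 9. For SST, robustness supplies the relay. For SST\*, continuity supplies it, and the radii eventually fall below its margin.

**Constants:** Compactness gives no numerical value for $\rho$. The cost bounds do not involve $\rho$, but a numerical running-time estimate would need quantitative information about the sampler.

**Other Costs:** The proofs of the two theorems use (2) only for continuity in Lemma 5 and for the cost of a link. Theorem 11 therefore also holds for every cost $\int g(x,u)\,dt$ with $g$ positive and Lipschitz, including duration. Theorem 10 holds for these costs whenever links of cost at most $C_\Delta+K_c\delta$ exist.

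## Appendix A

This appendix shows why conditions on the links and the target are needed. Let $\mathbb X=\mathbb X_f=[-1,11]$, $\dot x=u\in[1,2]$ and $x_0=0$. Let the cost be the distance travelled, and use the sampler described after Definition 3. Assumption 1 holds with $K_c=2$, and the system is small-time locally accessible. A trajectory from $0$ to $10$ has obstacle and dynamic clearance greater than $\delta=1/2$ in LLB's sense. It is optimal for both goals below.

**Links:** Let $\mathbb X_G=[10,11]$ and $T_{prop}\le\delta_s/2$. Every propagation from the root ends within $\delta_s$ of it at positive cost, and is discarded. The tree never grows. Robustness must therefore be tied to the moves that the planner can draw.

**Target:** Let $\mathbb X_G=\{10\}$, with any $T_{prop}$. Given the selected node and the control, the endpoint is strictly increasing in the duration, which has a density. Almost surely no node ever lies in the goal. Some tolerance at the final state is therefore necessary.

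## Appendix B

Suppose that (2) is assumed only for trajectories with a common initial state. Suppose also, as LLB's dynamic clearance provides, that each $x_{i-1}$ can be joined to every point of $\mathcal B_\delta(x_i)$ by a trajectory $\delta$-similar to segment $i$. Then Theorem 10 holds with $2K_c$ in place of $K_c$.

**Proof:** Take $\eta>0$ with $\delta+\eta$ below the clearance of $\pi^*$. Redefine a trajectory to be $i$-good if it ends deep in $B_i$ and is $\delta'$-similar to segment $i$ for some $\delta'<\delta+\eta$. By the first sentence of Lemma 5 this is an open condition, so Lemma 7 still holds.

It remains to bound the cost of an $i$-good trajectory $\beta$ from the node $x\in B_{i-1}$ selected in the proof of Proposition 9. If $i=1$, then $x$ has cost $0$ and is the root, so $\mathrm{cost}(\beta)\le C_\Delta+K_c(\delta+\eta)$.

If $i\ge2$, join $x_{i-2}$ to $x$ by a trajectory $\alpha$ that is $\delta$-similar to segment $i-1$. Both $\alpha$ and the concatenation $\alpha|\beta$ start at $x_{i-2}$, so
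$$\mathrm{cost}(\beta)=\mathrm{cost}(\alpha|\beta)-\mathrm{cost}(\alpha)\le\big(2C_\Delta+K_c(\delta+\eta)\big)-\big(C_\Delta-K_c\delta\big).$$
The proofs of Proposition 9 and Theorem 10 now apply with $c_i=C_\Delta+2K_c(\delta+\eta)$. ∎
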